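# Optimal Rate of Low-Rank Tensor Function Representation for Signed Distance Functions of Subanalytic Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract**—The low-rank tensor function representation (LRTFR) of Luo et al. encodes a three-dimensional shape by fitting its signed distance function with a function of small Tucker rank. However, its theory concerns functions that have low rank exactly, and does not say how accurate such a fit can be. We determine the best possible rate over all compact subanalytic shapes, a class that contains point clouds, meshes, and closed analytic surfaces. Specifically, for every such shape and every box containing it in its interior, rank $r$ leaves an $L^1$ error of at least $\exp(-C\sqrt r)$, whatever the factor functions are. Here $C$ depends on the shape and the box. The ball attains this rate up to the constant in the exponent. Moreover, for a solid bounded by a connected analytic surface, the error decays only polynomially unless the inner medial axis lies on a line parallel to a coordinate axis. Among solid ellipsoids, the optimal rate holds exactly for balls and axis-parallel prolate spheroids.

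**Index Terms**—Tensor factorization, signed distance function, lower bound, medial axis.

## 1 Introduction

Signed distance functions (SDFs) are a standard description of shapes in computer graphics and vision. Since storing them on a fine grid is expensive, many methods factorize them into functions of one variable [1], [2], [3].

LRTFR [1] puts such factorizations on a continuous footing. It defines the function rank (F-rank) of a trivariate function and proves that finite F-rank is equivalent to a Tucker factorization with univariate factors. Its application away from any grid is point cloud upsampling, where the factorized function models an SDF. The robustness of the method is attributed there to the low rank of the learned SDF.

The accuracy of this model depends on the shape. For a ball, standard constructions give error $\exp(-c\sqrt r)$ at rank $r$. One might hope for better from a shape adapted to the coordinate axes. Analytic parts of an SDF can be approximated at the faster rate $\exp(-cr)$, and creases along coordinate planes can cost almost nothing: inside an octahedron, the SDF $(|x|+|y|+|z|-1)/\sqrt3$ has rank two. This leads to a question: is any compact shape essentially easier to represent than a ball?

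We answer this question in the negative for all subanalytic shapes. The SDF of a compact shape has a crease, and this crease must end inside the box. We show that it cannot end without producing a singularity that costs rank of order $\log^2(1/\varepsilon)$ at accuracy $\varepsilon$. Our contributions are as follows.

**(i)** We prove that a bounded continuous subanalytic kernel with no limit at a corner of its domain has $\varepsilon$-rank at least $c\log^2(1/\varepsilon)$ (Theorem 1).

**(ii)** We prove that the SDF of every nonempty compact subanalytic set in $\mathbb R^3$ has rank-$r$ error at least $\exp(-C\sqrt r)$ on any surrounding box (Theorem 2). Balls and axis-parallel prolate spheroids attain this rate (Theorem 3).

**(iii)** We prove a polynomial lower bound for every solid bounded by a connected analytic surface whose inner medial axis does not lie on an axis-parallel line (Theorem 4).

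### 1.1 Related Work

#### 1.1.1 Factorized Representations of Shapes

Tensor compression of SDFs has mainly been studied through experiments [1], [2], [3]. The closest lower bound that we know is due to Yi et al. [4]. For the image of a square rotated by $\pi/4$, they prove a mean squared error of at least $c/(1+r)$, for ranks up to a small power of the resolution. Ashtari et al. [5] bound the error of a factorized model by the singular values of the unfoldings of a given signal, and examine the rank required by oblique edges. These works identify a misaligned edge as an obstruction. Our Theorem 2 needs no misalignment and holds for every subanalytic shape in every orientation.

#### 1.1.2 Root-Exponential Rates

The rate $\exp(-c\sqrt r)$ is familiar from Newman's rational approximation of $|x|$ [6]. Polylogarithmic upper bounds on tensor ranks for point singularities follow from piecewise polynomials on geometric meshes; see Marcati, Rakhuba, and Schwab [7]. We use that construction for Theorem 3, and claim no novelty for the ball. Passing to logarithmic variables and estimating singular values through a Fourier symbol is also classical; see Widom [8]. The new steps here are to obtain a usable symbol from the mere failure of a limit, and to prove that such a failure occurs for every subanalytic shape.

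## 2 Main Results

### 2.1 Preliminaries

We write points as $v=(v_1,v_2,v_3)=(x,w)$ with $w=(y,z)$, and the coordinate vectors as $e_1,e_2,e_3$. Positive constants $c,C,A$ may depend on the shape, the box, or the kernel under discussion. They do not depend on the rank or the accuracy.

**Definition 1** (F-rank [1])**.** For a function $f$ on a box, the $i$-th entry of $\text{F-rank}[f]$ is the supremum of the ranks of the mode-$i$ unfoldings of all tensors obtained by sampling $f$ on finite product grids.

**Definition 2.** A *shape* is a nonempty compact subanalytic set $K\subset\mathbb R^3$. Its SDF is
$$s(v)=\operatorname{dist}(v,K)-\operatorname{dist}(v,\mathbb R^3\setminus K).$$
Fix a closed axis-parallel box $Q$ containing $K$ in its interior, and put
$$E_r(K)=\inf_f\|s-f\|_{L^1(Q)},$$
where $f$ ranges over bounded Borel functions whose F-rank has all entries at most $r$. We define $E_r^\infty(K)$ in the same way with the supremum norm.

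Every compact set described by finitely many polynomial equations and inequalities is subanalytic, and so is every solid bounded by a closed analytic surface. For a surface or a point cloud, $s$ is the unsigned distance. In all cases $s$ is 1-Lipschitz, $|s|=\operatorname{dist}(\cdot,\partial K)$, $K=\{s\le0\}$, and $|\nabla s|=1$ almost everywhere.

We say *definable* for globally subanalytic. Bounded subanalytic subsets of $\mathbb R^n$ are definable, and definability is preserved by first-order constructions, including suprema, limits, and derivatives. In particular, $s$ is definable. We use the following standard facts; see [9] for (F1)–(F3).

- **(F1)** A definable set splits into finitely many analytic cells on which given definable functions are analytic. Closure preserves dimension, and the boundary of a definable set has empty interior. The union of a $k$-dimensional definable family of disjoint $m$-dimensional sets has dimension $k+m$.
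- **(F2)** A definable function of one variable is piecewise analytic and monotone, and has a convergent Puiseux expansion at $0^+$. If it is positive, its value at $\delta$ is therefore at least $\delta^A$ for small $\delta$.
- **(F3)** A definable family of nonempty sets has a definable selection. Every point in the closure of a definable set is the limit of a continuous definable arc in that set.
- **(F4)** (Puiseux expansion with parameters [10].) Let $\varphi$ be bounded and definable on $X\times(0,1)$, with $X\subset\mathbb R^m$ open and definable. There is an integer $N\ge1$ such that, for $w_0$ outside a definable set of dimension less than $m$, the function $\varphi(w,h^N)$ extends analytically to a neighborhood of $(w_0,0)$.
- **(F5)** (A consequence of the minimum modulus theorem [11, Ch. I, Thm. 11].) If $\Phi\not\equiv0$ is entire of exponential type, there is $C$ such that, for all large $L$, we have $|\Phi|\ge e^{-CL}$ on a subset of $[0,L]$ of measure at least $L/2$.

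### 2.2 Rank Lower Bounds for Subanalytic Kernels

**Definition 3.** For a kernel $g$ on $X\times T$, let $\operatorname{rk}_\varepsilon(g)$ be the least $r$ for which there are bounded Borel functions $a_j,b_j$ with
$$\sup_{x,t}\Big|g(x,t)-\sum_{j=1}^r a_j(x)b_j(t)\Big|\le\varepsilon .$$
We write $\operatorname{rk}^{(i)}_\varepsilon(s)$ when $s|_Q$ is viewed as a kernel in $v_i$ and the other two coordinates.

The next lemma reduces our problem to these uniform ranks.

**Lemma 1.** *For small $\varepsilon$, if $E_r(K)<\varepsilon^4$, then $\operatorname{rk}^{(i)}_{C\varepsilon}(s)\le r$ for $i=1,2,3$.*

*Proof.* Take an admissible $f$ with $\|s-f\|_{L^1}<\varepsilon^4$. Partition $Q$ by a product grid with spacings comparable to $\varepsilon$, and replace $f$ on each cell by its average. This average is within $C\varepsilon$ of the average of $s$, and hence of every value of $s$ on the cell.

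By Definition 1, the functions $f(\cdot,w)$ span a space of dimension at most $r$. Their vectors of interval averages thus lie in a subspace of dimension at most $r$, which is preserved by averaging over $w$. So the step function is a sum of $r$ products in mode 1. The other modes are identical. ∎

We need two sources of large rank. The first is a singularity that moves with the second variable, of which the oblique edge in [4] is the model.

**Proposition 1.** *Let $g$ be bounded, continuous, and definable on an open rectangle. Suppose that $g$ is not analytic at any point of an arc $x=\ell(t)$, where $\ell$ is definable and strictly monotone. Then $\operatorname{rk}_\varepsilon(g)\ge\varepsilon^{-c}$ for all small $\varepsilon$.*

*Proof.* After shrinking the arc and changing $t$ analytically, we may assume $\ell(t)=t$. By (F4), on a subinterval and for small $|u|$,
$$g(t+u,t)=\sum_{j\ge0}G_j(u,t),\qquad G_j(u,t)=c_j^{\operatorname{sgn}u}(t)\,|u|^{j/N}.$$
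If every $G_j(\cdot,t)$ were a polynomial, $g$ would be analytic on the diagonal. Take the least $j$ for which this fails at some $t_0$. Put $G=G_j(\cdot,t_0)$ and $\alpha=j/N$, which is positive by continuity. Then
$$g(x,t)=P(x,t)+G(x-t)+O\big(|t-t_0||x-t|^\alpha+|x-t|^{\alpha+1/N}\big),$$
where $P$ is a polynomial in $x$ of degree less than $\alpha$.

Fix an integer $k\ge\alpha+2$, and let $d(m)=\Delta^kG(m)$ be the $k$-th forward difference on $\mathbb Z$. Then $d(m)=O(m^{-2})$. Also $d(m_0)\ne0$ for some $m_0$, since otherwise $G$ would agree with a polynomial on $\mathbb Z$, and by homogeneity on $\mathbb R$. Choose an integer $\Lambda\ge1$ with
$$\sum_{l\ne0}|d(m_0+\Lambda l)|\le|d(m_0)|/2 .$$

For large $n$, put $\eta=n^{-N(\alpha+3)}$ and $\varepsilon=\eta^\alpha n^{-2}$. Let $f$ approximate $g$ within $\varepsilon$. Taking differences of step $\eta$ in $x$ gives, for $1\le i,l\le n$,
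$$\eta^{-\alpha}\Delta_\eta^kf\big(t_0+\eta(m_0+\Lambda i),\,t_0+\eta\Lambda l\big)=d\big(m_0+\Lambda(i-l)\big)+O(n^{-2}).$$
This matrix is strictly diagonally dominant, so $f$ has rank at least $n$. Since $\varepsilon$ is a fixed negative power of $n$, the claim follows by monotonicity. ∎

The second source is a singularity at one point.

**Theorem 1** (proved in Sec. 6)**.** *Let $F$ be bounded, continuous, and definable on $(0,1)^2$. If $F$ has no limit at $(0,0)$, then for all small $\delta$,*
$$\operatorname{rk}_\delta\big(F|_{[\delta,1)^2}\big)\ge c\log^2(1/\delta).$$

The restriction to $[\delta,1)^2$ lets us apply Theorem 1 to difference quotients of $s$, because dividing by $x$ or $x^2$ then costs only a power of $\delta$.

### 2.3 Optimal Rate for Signed Distance Functions

We can now state the main result.

**Theorem 2** (proved in Sec. 7)**.** *For every shape $K$ and box $Q$ as in Definition 2, there is $C$ such that*
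$$E_r(K)\ge\exp(-C\sqrt r)\qquad\text{for all }r\ge1 .$$

The order $\sqrt r$ in the exponent cannot be improved.

**Theorem 3** (proved in Sec. 8)**.** *If $K$ is a ball, or a solid prolate spheroid whose long axis is parallel to a coordinate axis, then $E_r^\infty(K)\le C\exp(-c\sqrt r)$.*

**Remark 1.** The lower bound is in $L^1$ and the upper bound is uniform, so both hold in every $L^p(Q)$ with $1\le p\le\infty$. Theorem 2 allows arbitrary bounded Borel factor functions. It therefore applies to the neural network factors of [1] at every depth and width.

### 2.4 Shapes with Only Polynomial Rates

For analytic solids, fast convergence forces rotational symmetry. The *inner medial axis* $M$ of $K$ is the set of interior points that have at least two nearest points on $\partial K$.

**Theorem 4** (proved in Sec. 9)**.** *Let $K$ be the solid bounded by a compact connected embedded real-analytic surface. If $M$ is not contained in a line parallel to a coordinate axis, then for all $r\ge1$,*
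$$c\,r^{-A}\le E_r(K)\le C\,r^{-1}.$$

## 3 Examples

Theorems 2–4 determine the type of rate for every ellipsoid.

**Corollary 1.** *Let $K$ be a solid ellipsoid. If $K$ is a ball or an axis-parallel prolate spheroid, then $E_r(K)=\exp(-\Theta(\sqrt r))$ as $r\to\infty$. Otherwise $E_r(K)=r^{-\Theta(1)}$.*

*Proof.* If the shortest axis is unique, $M$ contains a small disc perpendicular to it. For a prolate spheroid, $M$ contains a segment of the long axis. So Theorem 4 covers every case that Theorem 3 does not. ∎

In particular, an oblate spheroid has a polynomial rate even when it is perfectly aligned. The same is true of a round solid torus in every orientation, since its inner medial axis is a circle. Thus the ideal sphere and doughnut, counterparts of two test shapes in [1], belong to different classes.

Among the solids considered in Theorem 4, only the ball keeps a fast rate in general position.

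**Corollary 2.** *Let $K$ be bounded by a compact connected embedded real-analytic surface other than a sphere. Then almost every rotated copy $K'$ of $K$ has $E_r(K')=r^{-\Theta(1)}$.*

*Proof.* Every inner normal ray meets $\overline M$ [12, Thm. 4.8(6)]. If $M$ were a single point, all normals would pass through it and the surface would be a sphere. So $M$ contains two points, and almost no rotation makes the line through them axis-parallel. ∎

## 4 Discussions

### 4.1 Influences of the Factorization

A sum of $r$ products of univariate functions has F-rank at most $r$ in each mode, so our lower bounds also hold for CP factorization. They do not cover models with bivariate factors or a nonlinear decoder after the factorization.

### 4.2 Influences of the Domain and the Loss

The box must surround the shape. On a box inside an octahedron the error can be zero, and on a box where $s$ is analytic it decays exponentially.

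Our bounds measure the distance to the true SDF. They are not lower bounds for the training loss of [1]. For example, $(|x|+|y|+|z|-1)/\sqrt3$ vanishes on the octahedron and has unit gradient almost everywhere, but it is not the SDF outside.

### 4.3 Influences of Regularity

Subanalyticity supplies the Puiseux expansions and polynomial convergence rates used in the proofs. We do not know whether Theorem 2 holds for arbitrary compact sets, or with a constant that is uniform over shapes in a fixed box.

## 5 Conclusions

For every compact subanalytic shape in $\mathbb R^3$, approximating its SDF to accuracy $\varepsilon$ on a surrounding box requires F-rank of order at least $\log^2(1/\varepsilon)$ in some mode. The ball shows that this is sharp. Solids with a connected analytic boundary need polynomially large rank unless their inner medial axis lies on an axis-parallel line. These limits come from the factorization itself, so no choice of factor networks or training method removes them.

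## References

[1] Y. Luo, X. Zhao, Z. Li, M. K. Ng, and D. Meng, "Low-rank tensor function representation for multi-dimensional data recovery," arXiv:2212.00262, 2022.

[2] A. I. Boyko, M. P. Matrosov, I. V. Oseledets, D. Tsetserukou, and G. Ferrer, "TT-TSDF: Memory-efficient TSDF with low-rank tensor train decomposition," in *IROS*, 2020.

[3] S. K. Vemuri, T. Büchner, and J. Denzler, "F-INR: Functional tensor decomposition for implicit neural representations," arXiv:2503.21507, 2025.

[4] B. Yi, W. Zeng, S. Buchanan, and Y. Ma, "Canonical factors for hybrid neural fields," arXiv:2308.15461, 2023.

[5] P. Ashtari, P. Behmandpoor, N. Deligiannis, and A. Pižurica, "FUTON: Fourier tensor networks for implicit neural representations," arXiv:2602.13414, 2026.

[6] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, pp. 11–14, 1964.

[7] C. Marcati, M. Rakhuba, and Ch. Schwab, "Tensor rank bounds for point singularities in $\mathbb R^3$," arXiv:1912.07996, 2019.

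[8] H. Widom, "Hankel matrices," *Trans. Amer. Math. Soc.*, vol. 121, pp. 1–35, 1966.

[9] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, pp. 497–540, 1996.

[10] W. Pawłucki, "Le théorème de Puiseux pour une application sous-analytique," *Bull. Polish Acad. Sci. Math.*, vol. 32, pp. 555–560, 1984.

[11] B. Ya. Levin, *Distribution of Zeros of Entire Functions*. American Mathematical Society, 1980.

[12] H. Federer, "Curvature measures," *Trans. Amer. Math. Soc.*, vol. 93, pp. 418–491, 1959.

## 6 Proof of Theorem 1

The proof has four parts. Part 1 rescales $F$ at the corner to obtain a profile of one variable. Part 2 treats a constant profile, and Parts 3–4 treat a nonconstant one.

Write $\varrho(\delta)=\operatorname{rk}_\delta(F|_{[\delta,1)^2})$. This is nonincreasing in $\delta$, and the assertion is unchanged if $\delta$ is replaced by a fixed positive power of $\delta$.

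### Part 1. The Limiting Profile

Let $\mu$ lie strictly between the lower and upper limits of $F$ at the corner. Each square $(0,\eta)^2$ is connected, so the level set $\{F=\mu\}$ accumulates at the corner. By (F2) and (F3), it contains the graph of a strictly increasing function
$$x=\ell_\mu(t)=c_\mu t^{\kappa_\mu}(1+o(1)),\qquad c_\mu>0,\quad \kappa_\mu\in\mathbb Q_{>0}.$$
There are uncountably many levels and countably many exponents. Hence two distinct levels have the same exponent $\kappa$.

The limit $H_0(u)=\lim_{t\to0}F(ut^\kappa,t)$ exists for $u>0$. By (F4), the convergence is locally uniform outside a finite set. The function $H_0$ cannot equal both levels almost everywhere. Let $\mu$ be one that it does not equal almost everywhere.

We take $\ell_\mu(t)$ as the new second variable near the corner. This changes the cutoff $\delta$ only by a power. Now $F(t,t)=\mu$, and
$$H(u)=\lim_{t\to0}F(ut,t)$$
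equals $H_0(c_\mu u)$ outside a finite set. So $H$ is not almost everywhere equal to $\mu$.

Let $B\subset(0,\infty)$ be a finite set outside which this convergence is locally uniform. There is $A\ge2$ such that, for small $\delta$,
$$|F(ut,t)-H(u)|\le\delta\quad\text{if}\quad \delta\le u\le\delta^{-1},\ \ \operatorname{dist}(u,B)\ge\delta,\ \ 0<t\le\delta^A. \tag{1}$$
Indeed, for each $\delta$ the inequality holds for all $t$ below a positive threshold. The threshold can be chosen definably in $\delta$, and (F2) applies.

### Part 2. A Constant Profile

Suppose that $H=\mu_0$ outside $B$. Then $\mu_0\ne\mu$. For large $n$, set
$$\delta=\frac1{2n^2},\qquad \tau=\frac{\delta^A}2,\qquad t_i=\tau\Big(1+\frac i{n^2}\Big)\quad(1\le i\le n).$$
For $i\ne j$ we have $\delta\le|t_i/t_j-1|\le1/n$, so (1) applies to $F(t_i,t_j)$.

Let $f$ approximate $F$ within $\tau$ on $[\tau,1)^2$. The matrix $\big(f(t_i,t_j)-\mu_0\big)$ has diagonal entries within $\delta$ of $\mu-\mu_0$, and its other entries have modulus at most $n^{-2}$. It is therefore invertible. Hence $\varrho(\tau)\ge n-1$, which is stronger than required.

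### Part 3. The Symbol of a Nonconstant Profile

Suppose now that $H$ is not constant outside $B$. Since $H$ is continuous there, it is not almost everywhere constant. Put
$$D(\lambda)=H(e^{\lambda+1})-H(e^\lambda).$$
Then $D$ is not almost everywhere zero. Otherwise $H(e^\lambda)$ would be almost everywhere periodic with a limit at infinity, and hence almost everywhere constant.

By (F2), $H$ has convergent Puiseux expansions at $0$ and $\infty$. So for some $N$ and $\lambda_0$,
$$D(\lambda)=\sum_{j\ge1}\alpha_j^\pm e^{-j(|\lambda|-\lambda_0)/N}\quad\text{for }\pm\lambda\ge\lambda_0,\qquad \sum_j|\alpha_j^\pm|<\infty .$$
In particular $|D(\lambda)|\le Ce^{-|\lambda|/N}$, and the Fourier transform of $D$ is
$$\widehat D(\xi)=\int_{-\lambda_0}^{\lambda_0}D(\lambda)e^{-\mathrm i\xi\lambda}\,d\lambda+\sum_\pm e^{\mp\mathrm i\xi\lambda_0}\sum_{j\ge1}\frac{\alpha_j^\pm}{j/N\pm\mathrm i\xi}.$$
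Each function $\sinh(\pi N\xi)/(j/N\pm\mathrm i\xi)$ is entire. It is bounded by $\pi Ne^{\pi N|\xi|}$, because $|\sinh\zeta|\le|\zeta|e^{|\operatorname{Re}\zeta|}$ and $\sinh$ only changes sign under a shift by $\pi\mathrm i$.

Thus $\sinh(\pi N\xi)\widehat D(\xi)$ is a nonzero entire function of exponential type. By (F5), there is $C_1$ such that for all large $L$,
$$\big|\{\xi\in[0,L]:|\widehat D(\xi)|\ge e^{-C_1L}\}\big|\ge L/2. \tag{2}$$

### Part 4. Counting Frequencies

For large $T$, put $L=T/(2NC_1)$. Averaging over $\omega$ shows that some progression $\omega+(2\pi/T)\mathbb Z$ contains $m\ge LT/(4\pi)$ points $\xi_1,\dots,\xi_m$ of the set in (2). The functions $e^{\mathrm i\xi_kb}$ are orthogonal on every interval of length $T$.

Set $I=[-2T,-T]$, $I'=[-3T,0]$, $\delta=e^{-4T}$, and $\tau=\delta^A$. Let $f$ have rank $r$ and approximate $F$ within $\delta$ on $[\tau e^{-3T},1)^2$. The kernel
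$$k(a,b)=f(\tau e^{a+1},\tau e^b)-f(\tau e^a,\tau e^b),\qquad (a,b)\in I\times I',$$
has rank at most $r$. By (1), it is within $4\delta$ of $D(a-b)$ outside a set of area $O(T\delta)$. On that set the difference is bounded. Hence
$$\|k(a,b)-D(a-b)\|_{L^2(I\times I')}\le e^{-T}.$$

Suppose that $r<m$. Then some combination $\psi$ of the $m$ exponentials satisfies $\|\psi\|_{L^2(I)}=1$ and $\int_{I'}k(a,b)\psi(b)\,db=0$ for all $a\in I$. The modulus $|\psi|$ has period $T$, and $|a-b|\ge T$ when $a\in I$ and $b\notin I'$. Orthogonality and Minkowski's inequality give
$$e^{-T/(2N)}\le\|D*\psi\|_{L^2(I)}\le\sqrt3\,e^{-T}+\int_{|\lambda|\ge T}|D(\lambda)|\,d\lambda\le Ce^{-T/N}.$$
This is false for large $T$. Therefore $\varrho(e^{-(4A+3)T})\ge m\ge cT^2$, as required. ∎

## 7 Proof of Theorem 2

By Lemma 1, it suffices to find a mode $i$ and $c>0$ such that
$$\operatorname{rk}^{(i)}_\varepsilon(s)\ge c\log^2(1/\varepsilon)\quad\text{for all small }\varepsilon. \tag{3}$$
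Indeed, taking $\varepsilon=\exp(-C\sqrt r)$ with $C$ large then gives $E_r(K)\ge\varepsilon^4$ for all $r\ge1$.

Assume that no mode satisfies (3). Part 1 derives regularity of $s$ along coordinate planes. Part 2 gives a transport inequality for the strength of a crease. Part 3 finds a crease bounded by straight segments, and Part 4 shows that these segments cannot close up.

All points considered lie in the interior of $Q$. The one-sided partial derivatives $\partial_i^\pm s$ exist by (F2). Put $J_i=\partial_i^+s-\partial_i^-s$. Let $q$ be a nearest point of $\partial K$ to $v$. If $s(v)>0$, then $|\cdot-q|$ touches $s$ from above at $v$. If $s(v)<0$, then $-|\cdot-q|$ touches it from below. Consequently,
$$J_i(v)>0\ \Rightarrow\ s(v)\le0,\qquad J_i(v)<0\ \Rightarrow\ s(v)\ge0. \tag{4}$$

### Part 1. Two Consequences of Theorem 1

**First-order quotients.** We claim that
$$\lim_{h\to0^\pm,\ w\to w_0}\frac{s(x_0+h,w)-s(x_0,w)}h=\partial_1^\pm s(x_0,w_0). \tag{5}$$
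We treat the plus sign. Let $w(t)\to w_0$ be a continuous definable arc, fix a small $\eta>0$, and put
$$F(x,t)=\frac{s(x_0+\eta x,w(t))-s(x_0,w(t))}{\eta x}.$$
This kernel is bounded, continuous, and definable. Substituting an approximation of $s$ shows that $\operatorname{rk}_\delta(F|_{[\delta,1)^2})\le\operatorname{rk}^{(1)}_{\delta^3}(s)$ for small $\delta$.

Since (3) fails, Theorem 1 implies that $F$ has a limit at the corner. Letting first $t$ and then $x$ tend to zero identifies the limit as $\partial_1^+s(x_0,w_0)$. If (5) failed, (F3) would give a definable arc $(h(t),w(t))$ along which the quotient stays away from this value, a contradiction.

The same argument applies to the other axes. Hence $\partial_i^\pm s$ is continuous on each plane perpendicular to $e_i$. Changing one coordinate at a time also gives
$$s(v+u)=s(v)+\sum_i\partial_i^{\operatorname{sgn}u_i}s(v)\,u_i+o(|u|). \tag{6}$$

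**Second-order quotients.** Fix $x_0$, and write $R(w)=s(x_0,w)$ and $p(w)=\partial_1^+s(x_0,w)$. Define
$$m(w)=\sup_{0<h<\eta}\frac{|s(x_0+h,w)-R(w)-p(w)h|}{h^2}\in[0,\infty].$$
We claim that the *finite* values of $m$ are bounded.

Otherwise, (F2) and (F3) give a continuous definable arc $w(t)$ on which $m(t):=m(w(t))$ is finite, continuous, greater than $1$, and tends to infinity as $t\to0$. Put
$$F(x,t)=\frac{s(x_0+\eta x,w(t))-R(w(t))-p(w(t))\eta x}{m(t)\,\eta^2x^2}.$$
Then $F$ is continuous and definable, and $\sup_x|F(x,t)|=1$. The Lipschitz bound gives $|F(x,t)|\le2/(\eta x\,m(t))$.

So $|F|\ge1/2$ at points tending to the corner, whereas $F\to0$ along $x=m(t)^{-1/2}$. Thus $F$ has no limit there. But $\operatorname{rk}_\delta(F|_{[\delta,1)^2})\le\operatorname{rk}^{(1)}_{\delta^4}(s)+2$, so Theorem 1 gives (3). This proves the claim.

### Part 2. A Transport Inequality

By (F4) and the Lipschitz bound, near each $w$ in a dense open set there is a convergent expansion
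$$s(x_0+h,w)=R(w)+p(w)h+\sum_{\alpha>1}c_\alpha(w)h^\alpha\qquad(h>0),$$
with analytic coefficients and exponents in $N^{-1}\mathbb Z$. It may be differentiated term by term, and $|\nabla s|^2=1$ wherever it is valid. The constant term of this identity is
$$p^2+|\nabla R|^2=1. \tag{7}$$
The same equation holds for the left derivative. By continuity within each plane, and by the same argument for the other axes,
$$|\partial_i^+s(v)|=|\partial_i^-s(v)|\quad\text{for every }v\text{ and }i. \tag{8}$$

Suppose that $p(w)\ne0$. If $\alpha\in(1,2)$ were the least exponent with $c_\alpha\not\equiv0$ near $w$, the coefficient of $h^{\alpha-1}$ in $|\nabla s|^2$ would be $2\alpha pc_\alpha$, which is impossible. So no such exponent occurs, and the coefficient of $h$ gives
$$4pc_2+2\nabla R\cdot\nabla p=0 .$$
Moreover, $m(w)$ is finite and $|c_2(w)|\le m(w)$. By Part 1, on a dense subset of $\{p\ne0\}$,
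$$|\nabla R\cdot\nabla p|\le C|p|. \tag{9}$$

### Part 3. A Crease with Straight Edges

We first find a point where some $J_i$ is positive.

- If $K$ has empty interior, take $v\in K$ with largest first coordinate. Then $\partial_1^+s(v)=1$ and $\partial_1^-s(v)\le0$.
- Otherwise, let $v$ minimize $s$, let $q$ be a nearest point of $\partial K$, and choose $i$ with $q_i\ne v_i$. Since $s\ge-|\cdot-q|$, the slope of $s$ is positive in the direction $\operatorname{sgn}(q_i-v_i)e_i$. It is nonnegative in the opposite direction by minimality.

After renaming the axes, there is $x_0$ for which
$$U=\{w:J_1(x_0,w)>0\}$$
is nonempty. It is open by Part 1. By (4), $\{x_0\}\times\overline U\subset K$, so $U$ stays away from the boundary of the box. By (8), $p=J_1/2>0$ on $U$. By continuity, $p=0$ on $\partial U$.

Apart from finitely many points, $\partial U$ consists of finitely many analytic arcs $\gamma$, each with $U$ on at least one side. On that side use the orthogonal coordinates $w=\gamma(\sigma)+d\,\nu(\sigma)$, where $\nu$ is the unit normal and $d>0$. By (F4), near a dense set of $\sigma$ we have expansions
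$$p=a(\sigma)d^\beta+\cdots,\qquad R=R_0(\sigma)+R_1(\sigma)d+\cdots,$$
where $a\ne0$, $\beta>0$, and the omitted powers of $d$ are higher. Equations (7) and (9) hold in this region by continuity. Since
$$\frac{\nabla R\cdot\nabla p}p=\frac{\beta R_1(\sigma)+o(1)}d\qquad(d\to0),$$
inequality (9) forces $R_1=0$. Letting $d\to0$ in (7) gives $|R_0'|=|\gamma'|$.

After a finite subdivision, $R$ therefore has constant slope $1$ or $-1$ with respect to arc length on each arc. Since $R$ is 1-Lipschitz, each arc is as long as its chord. Thus $\partial U$ is a finite union of points and straight segments, and $s$ has slope $\pm1$ on each segment.

The set $\partial U$ separates the plane, which a finite forest cannot do. Hence it contains a simple closed polygon $\Gamma$.

### Part 4. The Polygon Cannot Close

We view $\Gamma$ in the plane $x=x_0$ and count all subdivision points as vertices. Suppose that an edge leaves a vertex $v$ in the unit direction $\tau=(\tau_2,\tau_3)$. For $i=2,3$, put $g_i=\partial_i^{\operatorname{sgn}\tau_i}s(v)$, choosing either sign if $\tau_i=0$.

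By (6), $g\cdot\tau=\pm1$. Also $|g|\le1$, since the first-order term in (6) is 1-Lipschitz and has gradient $g$ on a quadrant. Therefore $g=\pm\tau$.

By (8), the two edges at a vertex have the same value of $(|\tau_2|,|\tau_3|)$. This value is thus a constant $(a,b)$ along $\Gamma$. A simple closed polygon does not lie on a line, so $a,b>0$.

Take a vertex $v$ at which $s|_\Gamma$ is largest. Its edges leave in distinct directions $\tau,\tau'$, and $s$ has slope $-1$ along both. These directions differ in the sign of some coordinate, say $\tau_2=a=-\tau_2'$. Then $\partial_2^+s(v)=-a$ and $\partial_2^-s(v)=a$, so $J_2(v)<0$.

By Part 1, $J_2$ remains negative near $v$ in the plane through $v$ perpendicular to $e_2$. By (4), $s\ge0$ there. However, $s(v)\le0$, and in that plane
$$s\big(v+h\operatorname{sgn}(\tau_3)e_3\big)=s(v)-bh+o(h)<0$$
for small $h>0$. This contradiction proves (3), and hence Theorem 2. ∎

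## 8 Proof of Theorem 3

Part 1 extends $s$ holomorphically away from finitely many coordinate planes. Part 2 applies piecewise polynomial approximation.

### Part 1. Holomorphic Extension

Center $K$ at the origin with semi-axes $b,b,a$, where $a\ge b$. Its support function at a unit vector $\nu$ is $\phi(\nu_3)$, where $\phi(u)=\sqrt{b^2+(a^2-b^2)u^2}$. On $[-1,1]$, the function $\phi''$ is either positive or identically zero. Put $z_0=\phi'(1)$ and $\rho=\sqrt{x^2+y^2}$.

The SDF of a convex body is the maximum of the SDFs of its supporting half-spaces. Hence
$$s(v)=\max_{0\le\psi\le\pi}\big(\rho\sin\psi+z\cos\psi-\phi(\cos\psi)\big). \tag{10}$$
Let $\rho>0$ and, by symmetry, $z\ge0$. The maximizer is the unique solution in $(0,\pi)$ of
$$\Psi(\psi,\rho):=\phi'(\cos\psi)+\rho\cot\psi=z,$$
and it lies in $(0,\pi/2]$. At this solution, put
$$D=-\partial_\psi\Psi=\phi''(\cos\psi)\sin\psi+\rho/\sin^2\psi .$$

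There is $\theta\in(0,1/2)$, depending only on $K$, such that each of these two terms changes by at most half of its value under complex perturbations $|\psi'-\psi|\le\theta\psi$ and $|\rho'-\rho|\le\theta\rho$. Furthermore,
$$|z-z_0|+\rho\cot\psi\le\phi'(1)-\phi'(\cos\psi)+2\rho\cot\psi\le C\psi D.$$
Take $\eta>0$ small, depending only on $K$. For complex $|\rho'-\rho|\le\eta\rho$ and $|z'-z|\le\eta|z-z_0|$, consider
$$\psi'\mapsto\psi'+\big(\Psi(\psi',\rho')-z'\big)/D .$$
On the disc $|\psi'-\psi|\le\theta\psi$, this map has derivative at most $1/2$ in modulus. It moves the center by at most $C\eta\psi\le\theta\psi/2$. So it is a contraction of the disc into itself.

Its fixed point is holomorphic in $(\rho',z')$, and is the maximizer when these are real. Substituting it into (10) extends $s$ holomorphically.

Set $Z_1=Z_2=\{0\}$ and $Z_3=\{\pm z_0\}$. Small relative perturbations of $x$ and $y$ cause a small relative perturbation of $\rho$. After decreasing $\eta$, we conclude that around each $v\in Q$ with all $v_i\notin Z_i$, the function $s$ extends to the polydisc of radii $\eta\operatorname{dist}(v_i,Z_i)$, with a bound independent of $v$.

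### Part 2. Piecewise Polynomial Approximation

Remove the open $\varepsilon$-neighborhood of $Z_i$ from the $i$-th side of $Q$. Partition the remainder into $O(\log(1/\varepsilon))$ intervals, each with half-length at most $\eta/2$ times the distance from its midpoint to $Z_i$.

On each product of such intervals, take the Taylor polynomial of $s$ at the center, of degree less than $n$ in each variable. By Cauchy's estimates its error is at most $C2^{-n}$. Choose $n=\lceil\log_2(1/\varepsilon)\rceil$.

Extend this approximation to $Q$ by first moving each coordinate to a nearest retained value. Since $s$ is Lipschitz, the total error is at most $C\varepsilon$. The approximation lies in the tensor product of three spaces of dimension $O(\log^2(1/\varepsilon))$, which bounds its F-rank. ∎

## 9 Proof of Theorem 4

Step functions on an $r\times r\times r$ grid give the upper bound. For the lower bound, assume that no mode satisfies $\operatorname{rk}_\varepsilon^{(i)}(s)\ge\varepsilon^{-c}$ for some $c>0$ and all small $\varepsilon$. By Lemma 1, it suffices to deduce that $M$ lies on an axis-parallel line.

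Part 1 describes $M$. Part 2 concludes when $K$ has an axis-parallel axis of revolution, and Part 3 excludes the remaining case.

Write $S=\partial K$, let $\Omega$ be the interior of $K$, and let $\nu$ be the outer unit normal. For $v\in\Omega$, let $\Pi(v)$ be the set of its nearest points on $S$. We use the following standard properties.

- The map $\Pi$ is upper semicontinuous, and $\overline M$ is a compact subset of $\Omega$. Every inner normal ray meets $\overline M$ [12, Thm. 4.8(6)].
- If $q\in\Pi(v)$, then $v=q-|s(v)|\nu(q)$, and points strictly between $v$ and $q$ have $q$ as their only nearest point. So the sets $\Pi(v)$, $v\in M$, are pairwise disjoint.
- The derivative of $s$ at $v$ in direction $u$ is $\max_{q\in\Pi(v)}\langle q-v,u\rangle/|s(v)|$. So $J_i(v)\ne0$ exactly when $q_i$ is not constant on $\Pi(v)$.

### Part 1. Structure of the Medial Axis

**Finitely many planes.** The set $\{v\in\Omega:J_i(v)\ne0\}$ lies in finitely many planes perpendicular to $e_i$. If this failed for $i=1$, say, then (F2) and (F3) would give a continuous definable arc $(t,w(t))$ in this set. The kernel $s(x,w(t))$ would be nondifferentiable on the diagonal, and Proposition 1 would contradict our assumption.

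Hence $M$ lies in finitely many planes perpendicular to the axes. Let $Z$ be the set of $v\in\Omega$ for which $\Pi(v)$ is infinite. A line meets a sphere in at most two points, so at least two coordinates vary on such a set $\Pi(v)$. Thus $Z$ lies in finitely many axis-parallel lines.

**Two-dimensional parts.** Suppose that $M$ has interior in one of these planes $P$. At a point of $M\cap P$ where $s|_P$ is differentiable, the two tangential coordinates are constant on $\Pi(v)$. So $\Pi(v)$ is a pair of mirror images in $P$.

By disjointness and (F1), these pairs fill a two-dimensional subset of $S$. Hence $S$ and its mirror image share an open piece, and they coincide by analytic continuation. A compact surface cannot have two parallel planes of symmetry, so there is at most one such plane $P_i$ perpendicular to each $e_i$.

Let $W_i$ be the closure of the relative interior of $M\cap P_i$, or the empty set if there is no such plane. Put $W=W_1\cup W_2\cup W_3$. Then $W$ is the set of points at which $M$ has local dimension two, and $\dim(M\setminus W)\le1$.

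Let $R=s|_{P_i}$, and consider a point of $P_i\cap\Omega$ where $R$ is differentiable. If it belongs to $M$, then $|\nabla R|<1$. Otherwise its nearest point lies in $P_i$ by symmetry, and $|\nabla R|=1$.

Every neighborhood of a relative boundary point of $W_i$ contains open sets of both kinds. So $R$ is not analytic at such a point. By Proposition 1, this boundary lies in finitely many axis-parallel lines. Therefore **each $W_i$ is a finite union of nondegenerate axis-parallel rectangles**.

**Claim.** *If $v\in\Omega\setminus Z$ and $B\setminus W$ is connected for all small balls $B$ centered at $v$, then $\Pi(v)$ is a single point.*

Removing a closed definable set of dimension at most one does not disconnect a connected open subset of $\mathbb R^3$. So $B\setminus\overline M$ is connected, and it is dense in $B$. The nearest point map is continuous on this set and has a connected image.

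For small $B$, this image lies in an arbitrarily small neighborhood of the finite set $\Pi(v)$. It also comes arbitrarily close to each $q\in\Pi(v)$, as one sees by approaching the open segment from $v$ to $q$. Hence $\Pi(v)$ has one element, which proves the claim.

### Part 2. Surfaces of Revolution

Suppose that $S$ is invariant under all rotations about an axis-parallel line $\Lambda$. Then so are $W$ and $Z$.

A nonempty finite union of flat rectangles cannot have this invariance, since its points farthest from $\Lambda$ contain no circle. So $W$ is empty, and the claim gives $M=Z$. The set $Z$ lies in finitely many lines and thus contains no circle either. Hence $M\subset\Lambda$, as required.

### Part 3. Excluding All Other Surfaces

Suppose that $S$ has no such invariance. For any axis-parallel line $\Lambda$, the points of $S$ whose normal line meets $\Lambda$ then form a set of dimension at most one. Otherwise the rotation field about $\Lambda$ would be tangent to an open piece of $S$, and by analyticity to all of $S$.

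It follows that $Z$ is finite. Indeed, if $Z$ contained a segment of such a line, the disjoint infinite sets $\Pi(v)$ along it would fill a two-dimensional set. It also follows that $W\ne\emptyset$. Otherwise $M=Z$ would be finite, and every normal would meet one of finitely many axis-parallel lines.

We may assume that $W_1\ne\emptyset$ and $P_1=\{x=0\}$. Let $v^*=(0,y^*,z^*)$ be the lexicographically largest point of $W_1$. Near $v^*$, the set $W_1$ is a quadrant. Moreover $v^*\notin W_2\cup W_3$, because reflection in $P_2$ or $P_3$ preserves $W_1$ and cannot fix the vertex of this quadrant.

Choose a small ball $B_0\subset\Omega$ around $v^*$ in which $W$ is this quadrant and which contains no point of $Z\setminus\{v^*\}$. Let $Y$ be $B_0\cap P_1$ with $v^*$ and the open quadrant removed. Then $Y$ is connected and contains both edges of the quadrant.

By the claim, each $v\in Y$ has a unique nearest point $q(v)$. This point depends continuously on $v$, and lies in $P_1$ by symmetry. So $q(Y)$ lies in one component $\Gamma$ of $S\cap P_1$.

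By symmetry, $\nu_1=0$ on $S\cap P_1$. Thus $S$ is transverse to $P_1$, the component $\Gamma$ is a closed analytic curve, and
$$\kappa(q)=\nu_1(q)/q_1$$
extends analytically across $\Gamma$.

Let $v\in Y$ lie on an edge of the quadrant. It is a limit of points $v^k\in M\cap P_1$ having nearest points $q^k\notin P_1$, and $q^k\to q(v)$. The first coordinate of $v^k=q^k-|s(v^k)|\nu(q^k)$ gives $\kappa(q^k)|s(v^k)|=1$. In the limit we obtain
$$\kappa(q)\,(q-v)=\nu(q),\qquad q=q(v). \tag{11}$$
In particular $q(v)$ determines $v$, so each edge has an infinite image in $\Gamma$.

On the edge $y=y^*$, equation (11) gives $\kappa(q)(q_2-y^*)=\nu_2(q)$. This analytic identity holds at infinitely many points of the compact curve $\Gamma$, and hence on all of $\Gamma$. The other edge similarly gives $\kappa(q)(q_3-z^*)=\nu_3(q)$ on $\Gamma$. Therefore
$$\kappa(q)\,(q-v^*)=\nu(q)\qquad\text{for all }q\in\Gamma .$$
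Comparing with (11), we get $v=v^*$ for every $v$ on the two edges. This contradiction proves Theorem 4. ∎
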